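\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gs}{G_{\mathrm{s}}}
\newcommand{\Pfam}{\langle P_I\rangle}
\DeclareMathOperator{\scm}{sc}

\title{Projective limit random probabilities\\ on arbitrary measurable spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Orbanz, a projective family of distributions on the finite partitions of a Polish space defines a random probability measure whenever its mean is $\sigma$-additive. We extend the theorem to arbitrary measurable spaces, and determine which families need no assumption on the space at all. Two explicit conditions on the finite-dimensional marginals decide the question: The limit must have no singular continuous part, and its moments must be absolutely continuous off the diagonals. Together they are necessary and sufficient for the prior and its posteriors to exist on every probability space with the given measure algebra. Under the continuum hypothesis they are also necessary for the prior alone. For example, a P\'olya tree with level parameters $a_r$ exists on all such spaces if and only if $\sum a_r<\infty$ or $\sum 1/a_r<\infty$. The proof assembles the random measure from an exchangeable sample, treating its density, its atoms and its singular continuous part separately.
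\end{abstract}

\section{Introduction}

A prior on the set $\M(V)$ of probability measures on a domain $V$ can be specified through the random histograms it induces on finite partitions. Ferguson \cite{Ferguson73} introduced the Dirichlet process in this way. Orbanz \cite[Theorem 1.1]{Orbanz} proved that the method is valid whenever $V$ is Polish: Every consistent family of histogram distributions whose means form a measure comes from a random probability measure. The Dirichlet process itself, however, has no need of a topology, as Sethuraman's series representation \cite{Sethuraman} shows. In \cite{Orbanz} this is described as a trade-off, in which generality of the prior is paid for by regularity of the domain.

Our aim is to find out exactly when that price has to be paid. We prove a projective limit theorem on arbitrary measurable spaces (Theorem \ref{thm:main}) that contains both the Polish case and the topology-free existence of the Dirichlet process. We then characterize, in terms of the marginals, the families that yield a prior and posteriors however irregular the domain is (Theorem \ref{thm:sharp}).

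Once the Polish assumption is dropped, a $\sigma$-additive mean is no longer enough, and three things can go wrong:
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item {\bf Samples.} The marginals prescribe the probability that a sample falls into a rectangle $A_1\times\dots\times A_n$. These numbers need not define a measure on $V^n$.
\item {\bf Random measures.} Even if they define an exchangeable law on $V^{\NN}$, this law need not be a mixture of product measures \cite{DF}.
\item {\bf Posteriors.} The standard theorems on regular conditional probabilities do not apply on $\M(V)$.
\end{enumerate}
We show that problem (ii) is caused by singular continuous mass alone. A random density can be written down on any space, and random atoms can be placed at the sample points that reveal them. If there is no singular continuous mass, problems (i) and (iii) disappear as soon as distinct observations have a joint density.

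Sec.~\ref{sec:main} states the results, Sec.~\ref{sec:examples} applies them, and Sec.~\ref{sec:related} compares them with earlier work. Sec.~\ref{sec:background} collects tools. The existence proof occupies Sec.~\ref{sec:decomposition}, which passes from a sample to a random measure, and Sec.~\ref{sec:sampling}, which constructs the sample. Necessity is proved in Sec.~\ref{sec:necessity}, using a set-theoretic lemma reviewed in Appendix \ref{sec:appendix}.

\subsection{Main result}
\label{sec:main}

Let $(V,\B)$ be a measurable space. We assume neither that $\B$ is countably generated nor that it contains the singletons. The set $\M(V)$ carries the $\sigma$-algebra generated by the evaluations $x\mapsto x(A)$. The image of a measure $\mu$ under a map $f$ is written $f\mu$.

A \emph{partition} is a finite partition $I$ of $V$ into non-empty measurable cells. As in \cite{Orbanz}, $\triangle_I$ is the simplex of probability vectors indexed by $I$, and $\phi_I:\M(V)\to\triangle_I$ is evaluation on the cells. If $J$ refines $I$, written $I\preceq J$, then $f_{JI}:\triangle_J\to\triangle_I$ adds up coordinates. Probability measures $P_I$ on the simplices form a \emph{projective family with mean} $G_0\in\M(V)$ if
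\begin{equation}\label{eq:projective}
P_I=f_{JI}P_J\quad\text{for all }I\preceq J,\qquad\qquad \E_{P_I}[X_I]=\phi_IG_0\quad\text{for all }I,
\end{equation}
where $X_I$ denotes a vector with law $P_I$. The \emph{moments} of the family are
\[
m(A_1,\dots,A_n):=\E_{P_I}[X_I(A_1)\cdots X_I(A_n)],
\]
computed on any $I$ with $A_1,\dots,A_n\in\sigma(I)$.

Problems (i)--(iii) concern the following objects. A \emph{sampling law} for the family is a probability measure $Q$ on the product $\sigma$-algebra of $V^{\NN}$ whose marginals $Q_n$ on $V^n$ satisfy
\[
Q_n(A_1\times\dots\times A_n)=m(A_1,\dots,A_n).
\]
A \emph{prior} is a probability measure $P$ on $\M(V)$ with $\phi_IP=P_I$ for all $I$. Both are unique if they exist, being prescribed on generating $\pi$-systems. A prior has mean $G_0$ and yields the sampling law $\int x^{\NN}P(dx)$. It \emph{admits posteriors} if, for each $n$, there is a probability kernel $\Pi_n$ from $V^n$ to $\M(V)$ with
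\begin{equation}\label{eq:posterior}
P(dx)\,x^n(dv)=Q_n(dv)\,\Pi_n(v,dx).
\end{equation}

Our hypotheses involve two features of the marginals. The first is the \emph{singular mean}
\begin{equation}\label{eq:Gs}
\Gs(A):=\lim_{L\to\infty}\ \sup_I\sum_{C\in I,\ C\subset A}\E_{P_I}\Bigl[X_I(C)\,\one\bigl\{L\,G_0(C)<X_I(C)<1/L\bigr\}\Bigr],\qquad A\in\B.
\end{equation}
The limit is monotone. It records the mass of cells that are light in absolute terms but heavy in comparison with $G_0$. We will see that $\Gs$ is a measure with $\Gs\le G_0$. The second is a domination condition on the moments of distinct cells:
\begin{itemize}
\item[(D)] For all $n$ and $\varepsilon>0$ there is $\delta>0$ such that, for every partition $I$ and every set $\mathcal R$ of $n$-tuples $(C_1,\dots,C_n)$ of pairwise distinct cells of $I$,
\[
\sum_{\mathcal R}G_0(C_1)\cdots G_0(C_n)<\delta\quad\Longrightarrow\quad\sum_{\mathcal R}m(C_1,\dots,C_n)<\varepsilon .
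\]
\end{itemize}

We also use two standard regularity properties. The measure $G_0$ is \emph{perfect} if the range of each measurable $f:V\to\mathbb R$ contains a Borel set of full $fG_0$-measure. We call a finite measure $H$ on $\B$ \emph{disintegrable} if the following holds for every measurable space $(\Omega,\T)$ and every finite measure $\gamma$ on $\T\otimes\B$ with second marginal $H$: Writing $\nu$ for the first marginal, there are $\kappa_\omega\in\M(V)$ such that each $\omega\mapsto\kappa_\omega(A)$ is measurable for the $\nu$-completion of $\T$, and $\gamma(F\times A)=\int_F\kappa_\omega(A)\,\nu(d\omega)$. The zero measure is trivially disintegrable. Radon measures on the Borel sets of a Hausdorff space are both perfect and disintegrable; see \cite{Pachl} and \cite[\S\S451--452]{Fremlin}.

\begin{theorem}\label{thm:main}
Let $(V,\B)$ be any measurable space, and $\Pfam$ a projective family with mean $G_0\in\M(V)$.
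\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item If $\Gs$ is disintegrable, in particular if $\Gs=0$, then the family has a prior if and only if it has a sampling law.
\item The family has a sampling law if $G_0$ is perfect, or if {\rm(D)} holds.
\item If $\Gs=0$ and {\rm(D)} holds, the prior exists and admits posteriors.
\end{enumerate}
\end{theorem}

On a Polish space all finite Borel measures are Radon, so (a) and (b) give a prior for every family satisfying \eqref{eq:projective}. The $\sigma$-algebra of $\M(V)$ is then the Borel $\sigma$-algebra of the weak topology, which is Polish, and the prior is Radon. This is the theorem of \cite{Orbanz}. Part (c), on the other hand, assumes nothing about $V$ or $G_0$.

To formulate a converse, we must be able to consider the same family on different spaces. A \emph{copy} of $(V,\B,G_0)$ is a probability space $(V',\B',G_0')$ together with a measure-preserving isomorphism between the Boolean algebras $\B$ and $\B'$, each taken modulo null sets. By \eqref{eq:projective}, $X_I(A)=0$ almost surely if $G_0(A)=0$. Hence $P_I$ depends on the cells of $I$ only modulo null sets, and the family transfers to each copy. So do $\Gs$ and condition (D). Copies are thus the spaces that the marginals cannot tell apart from $V$.

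\begin{theorem}\label{thm:sharp}
For a projective family with mean $G_0$ on any measurable space, the following are equivalent:
\begin{enumerate}
\renewcommand{\labelenumi}{(\arabic{enumi})}
\item $\Gs=0$ and {\rm(D)} holds.
\item On every copy, the family has a prior that admits posteriors.
\end{enumerate}
If $\Gs\neq0$, there is a copy on which the family has a sampling law but no prior. If $[0,1]$ is not a union of fewer than $2^{\aleph_0}$ Lebesgue null sets, then (1) and (2) are also equivalent to:
\begin{enumerate}
\item[(3)] On every copy, the family has a prior.
\end{enumerate}
\end{theorem}

The covering hypothesis follows from the continuum hypothesis, and from Martin's axiom. We use it only to derive (D) from (3), and we do not prove that implication without it. Everything else is proved in ZFC. Note also that necessity refers to all copies at once. On a single well-behaved space, such as a Polish one, condition (1) is not needed.

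\begin{remark}
Suppose $V$ is Polish and $X$ has the prior as its law. Proposition \ref{prop:decomposition} and its proof identify $\Gs$ as the mean of the part of $X$ that is atomless and singular to $G_0$. By Lemma \ref{lem:D}, condition (D) says that $\E[X^n]$, restricted to tuples of distinct points, has a density with respect to $G_0^n$. Thus (1) allows a random density and infinitely many random atoms, without any independence between the density, the weights and the locations.
\end{remark}

\subsection{Examples}
\label{sec:examples}

Both conditions can be checked directly on the marginals. Let $P_I$ be the Dirichlet distribution with parameters $(\alpha G_0(C))_{C\in I}$, where $\alpha>0$. For distinct cells,
\[
m(C_1,\dots,C_n)=\frac{\alpha^n}{\alpha(\alpha+1)\cdots(\alpha+n-1)}\prod_kG_0(C_k)\le\prod_kG_0(C_k),
\]
which gives (D). If $c=G_0(C)\in(0,1)$, the size-biased law of $X_I(C)$ is $\mathrm{Beta}(\alpha c+1,\alpha(1-c))$, which is stochastically larger than $\mathrm{Beta}(1,\alpha)$. Cells with $c\in\{0,1\}$ contribute nothing to \eqref{eq:Gs} when $L>1$. The sum in \eqref{eq:Gs} is therefore at most $1-(1-1/L)^\alpha$, so $\Gs=0$. We recover, from the marginals alone, a fact usually obtained by stick-breaking.

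\begin{corollary}[Dirichlet process]
On every probability space $(V,\B,G_0)$, the Dirichlet family has a prior, and this prior admits posteriors.
\end{corollary}

Next let $V=\{0,1\}^{\NN}$, with the fair coin measure $G_0$. Consider the P\'olya tree $X$ that divides the mass of each cylinder of length $r-1$ between its two halves by an independent $\mathrm{Beta}(a_r,a_r)$ variable, where $a_r>0$. Disjoint subtrees are independent and the splits are symmetric. Hence $Q_n$ is a constant multiple of $G_0^n$ on each product of $n$ distinct cylinders of equal length, and (D) holds by Lemma \ref{lem:D}.

Draw $\xi$ from $X$. The mass of the cylinder of length $r$ containing $\xi$ is $B_1\cdots B_r$, with independent $B_k\sim\mathrm{Beta}(a_k+1,a_k)$. By Proposition \ref{prop:decomposition}(ii) and \eqref{eq:sc},
\[
\Gs(V)=\Pr\Bigl(\prod_{k\le r}B_k\to0\ \text{ and }\ \prod_{k\le r}2B_k\to\infty\Bigr).
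\]
The first event occurs exactly when $\sum(1-B_k)=\infty$. These summands are independent and bounded, with means $a_k/(2a_k+1)$. So the event has probability one if $\sum a_k=\infty$, and zero otherwise. The second product is the likelihood ratio of $\bigotimes\mathrm{Beta}(a_k+1,a_k)$ to $\bigotimes\mathrm{Beta}(a_k,a_k)$. By Kakutani's dichotomy \cite{Kakutani}, the second event has probability one or zero according as $\sum\E(1-\sqrt{2\beta_k})^2$ diverges or converges, where $\beta_k\sim\mathrm{Beta}(a_k,a_k)$. The $k$th term is within a factor $6$ of $\E(1-2\beta_k)^2=1/(2a_k+1)$. Thus $\Gs(V)=1$ if $\sum a_k=\sum1/a_k=\infty$, and $\Gs=0$ otherwise. The two theorems now give, in ZFC:

\begin{corollary}[P\'olya tree]
The P\'olya tree family has a sampling law on every copy. It has a prior on every copy if and only if
\[
\sum_ra_r<\infty\qquad\text{or}\qquad\sum_r1/a_r<\infty .
\]
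For $a_r=r^\theta$, this means $|\theta|>1$.
\end{corollary}

Discreteness alone does not suffice. Let $X=\frac12(\delta_U+\delta_{-U})$ with $U$ uniform on $[-1,1]$, so that $\Gs=0$. Split $(0,1]$ into two sets $W_1,W_2$ of full outer measure. Then $W_1\cup(-W_2)$, with the trace of the uniform distribution, is a copy. It contains no pair $(u,-u)$, whereas a sampling law would have to give such pairs probability $1/2$.

Finally, the law of any exchangeable sequence is a sampling law: Take for $P_I$ the de Finetti measure of the sequence of cells visited. Proposition \ref{prop:decomposition} therefore has the following consequence.

\begin{corollary}[De Finetti's theorem]\label{cor:definetti}
Consider an exchangeable sequence with values in any measurable space, defined on a complete probability space. If its singular mean is disintegrable, the sequence is conditionally i.i.d.\ given a random probability measure.
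\end{corollary}

\subsection{Related work}
\label{sec:related}

The theorem of Orbanz \cite{Orbanz} rests on a criterion of Harris \cite{Harris}, which reduces $\sigma$-additivity on a Polish space to countably many conditions. A textbook treatment of existence under a mean measure condition is given in \cite[Chapter 3]{GvdV}. Kleijn \cite{Kleijn} develops the projective approach further. He gives conditions for random histograms to have a Radon limit in several topologies on spaces of measures, and distinguishes absolutely continuous, singular continuous and atomic phases. His setting is topological. Our question is which limits survive on domains without any regularity.

The results that go furthest beyond Polish spaces concern de Finetti's theorem. Alam \cite{Alam} proved it for Radon marginals on Hausdorff spaces; see also \cite[\S459]{Fremlin}. Combined with Theorem \ref{thm:MRN} below, his result already gives a prior when $G_0$ is Radon, and we do not claim that case as new. Potaptchik, Roy and Schrittesser \cite{PRS} obtained the conditional form under the same hypothesis. They also showed that, in general, the conditional form is equivalent to the existence of a regular conditional distribution given the exchangeable $\sigma$-algebra. Towsner \cite{Towsner} treats functional representations of arrays with compact marginals. These sufficient conditions constrain all of $G_0$, while Corollary \ref{cor:definetti} constrains only $\Gs\le G_0$. In the negative direction, Dubins and Freedman \cite{DF} constructed an exchangeable sequence that is not a mixture of i.i.d.\ sequences. Theorem \ref{thm:sharp} shows that a family gives rise to such an example on some copy exactly when $\Gs\ne0$.

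Several ingredients are borrowed. Counterexamples on sets of full outer measure go back at least to Andersen and Jessen \cite{AJ}, and disintegrability was studied by Pachl \cite{Pachl} and Faden \cite{Faden}. Reading atoms off the ties in a sample is the idea behind Kingman's paintbox \cite{Kingman}. Building exchangeable laws from predictive kernels is standard \cite{FLR}. On regular spaces, absolute continuity of a directing measure is studied in \cite{BPR}, and discreteness is characterized through moment measures in \cite{KKL}. That P\'olya trees can be discrete, singular continuous or absolutely continuous is classical \cite{Kraft,Ferguson74}; what we add is that the type decides existence. The set-theoretic Lemma \ref{lem:small} is essentially due to Grzegorek \cite{Grzegorek}.

\section{Background: Chains and copies}
\label{sec:background}

We use two classical extension theorems. For the first, see \cite{MRN} and \cite[\S454]{Fremlin}; for the second, \cite[Theorem 6.17]{Kallenberg}.

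\begin{theorem}[Marczewski, Ryll-Nardzewski]\label{thm:MRN}
Consider a finitely additive probability on the algebra generated by the finite-dimensional measurable rectangles of $V^{\NN}$. If its one-dimensional marginals are perfect probability measures, it extends to a probability measure on the product $\sigma$-algebra.
\end{theorem}

\begin{theorem}[Ionescu Tulcea]\label{thm:IT}
Let $G_0\in\M(V)$, and let $k_n$ be probability kernels from $V^n$ to $V$. There is a probability measure $Q$ on $V^{\NN}$ with $Q_1=G_0$ and
\begin{equation}\label{eq:predictive}
Q_{n+1}(dv,du)=Q_n(dv)\,k_n(v,du)\qquad\text{for all }n\geq1.
\end{equation}
Starting the same construction at $v\in V^n$ defines a probability kernel $K_n$ from $V^n$ to $V^{\NN}$, which is a conditional law of the sequence given its first $n$ terms.
\end{theorem}

Kernels satisfying \eqref{eq:predictive} are called \emph{predictive kernels} for $Q$.

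We also need the martingale form of the Lebesgue decomposition. Let $\gamma,\pi$ be probability measures on the $\sigma$-algebra generated by a filtration $(\mathcal F_r)$, and let $R_r\in[0,\infty]$ be the likelihood ratio of $\gamma$ to $\pi$ on $\mathcal F_r$. Then
\begin{equation}\label{eq:lebesgue}
\text{the $\pi$-singular part of $\gamma$ is its restriction to }\{R_r\to\infty\}.
\end{equation}
Indeed, $R_r/(1+R_r)$ is a bounded martingale under $\gamma+\pi$ with limit $d\gamma/d(\gamma+\pi)$.

\medskip
{\noindent\bf Chains.} A \emph{chain} is a sequence of partitions $I_1\preceq I_2\preceq\cdots$. Let $C_r(v)$ be the cell of $I_r$ containing $v$. The decreasing sequences of cells form a closed subset $S$ of $\prod_rI_r$. It is compact and metrizable, and its clopen sets form a countable base. Put
\[
t:V\to S,\quad t(v):=(C_r(v))_r,\qquad\qquad g:=tG_0 .
\]
We apply $t$ to tuples coordinatewise. The $\sigma$-algebra $\sigma(t)$ is generated by the cells of the chain, and any countably many sets of $\B$ lie in $\sigma(t)$ for some chain. A set in a product $\sigma$-algebra involves only countably many sets from each factor, so it too can be captured by a chain.

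For $\mu\in\M(S)$, let $\scm(\mu)$ be the mass of the part of $\mu$ that is atomless and singular to $g$. If $O_r(s)$ is the set of points agreeing with $s$ in the first $r$ coordinates, \eqref{eq:lebesgue} gives
\begin{equation}\label{eq:sc}
\scm(\mu)=\mu\bigl\{s:\ \mu(O_r(s))\to0,\ \ \mu(O_r(s))/g(O_r(s))\to\infty\bigr\}.
\end{equation}
In particular, $\scm$ is a Borel function on $\M(S)$.

\medskip
{\noindent\bf Copies.} A subset of a probability space is \emph{thick} if it meets every measurable set of positive measure. A thick subset with the trace measure is a copy, and so is a completion.

There is also a regular copy of every space. Let $Z:=\{0,1\}^{\B}$ with the product $\sigma$-algebra $\ZZ$, let $\iota(v):=(\one_A(v))_{A\in\B}$, and let $G:=\iota G_0$. Since $\iota^{-1}\ZZ=\B$, the space $(Z,\ZZ,G)$ is a copy, which we call \emph{canonical}.

\begin{lemma}\label{lem:cube}
Let $\mu$ be a probability measure on the product $\sigma$-algebra of a power of $\{0,1\}$. Then $\mu$ is perfect. If $f$ is a measurable map into a Polish space and $W$ is $f\mu$-thick, then $f^{-1}W$ is $\mu$-thick.
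\end{lemma}

\begin{proof}
Let $F$ be measurable. Both $F$ and $f$ depend on countably many coordinates, so $f(F)$ is analytic and hence $f\mu$-measurable. Its outer measure is at least $\mu(F)$, so it contains a Borel set of measure at least $\mu(F)$. Taking for $F$ the whole space proves perfectness. If $\mu(F)>0$, the Borel set meets $W$, so $F$ meets $f^{-1}W$.
\end{proof}

The moments $m$ are additive in each argument and unchanged by appending the argument $V$. They thus define a finitely additive probability as in Theorem \ref{thm:MRN}, with marginals $G_0$. Consequently a family with perfect mean has a sampling law. In particular, \emph{every family has a sampling law on the canonical copy}.

\section{From samples to random measures}
\label{sec:decomposition}

This section contains the first half of the existence proof. We assume throughout that the family has a sampling law $Q$ on $\Omega:=V^{\NN}$. The coordinates $\xi_1,\xi_2,\dots$ are then exchangeable.

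\subsection{Frequencies and ties}

For $A\in\B$ let $Y(A):=\limsup_n\frac1n\sum_{j\le n}\one_A(\xi_j)$, and let $\T$ be the $\sigma$-algebra generated by all $Y(A)$. By the definition of $m$, the cells of $I$ visited by the $\xi_j$ have the law of an i.i.d.\ sample from a random vector $X_I\sim P_I$. By the strong law of large numbers, $(Y(C))_{C\in I}$ has law $P_I$, and given this vector the cells are an i.i.d.\ sample from it. Any finitely many sets lie in a common $\sigma(I)$, so a monotone class argument yields
\begin{equation}\label{eq:ciid}
Q(\xi_1\in A_1,\dots,\xi_n\in A_n\mid\T)=Y(A_1)\cdots Y(A_n)\quad\text{a.s.}
\end{equation}
Our task is to modify each $Y(A)$ on a null set so that $A\mapsto Y(A)$ becomes a measure.

For any chain, the variables $Y(C)$, $C\in\bigcup_rI_r$, almost surely form consistent probability vectors. They define a $\T$-measurable random measure $\eta\in\M(S)$, and by \eqref{eq:ciid} the points $t\xi_j$ are i.i.d.\ with law $\eta$ given $\T$. If $F\in\T\otimes\B$, we can choose a chain with $F\in\T\otimes\sigma(t)$ and apply the strong law conditionally on $\T$. This gives
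\begin{equation}\label{eq:slln}
\frac1n\sum_{j\le n}\one_F(\omega,\xi_j)\ \longrightarrow\ Y[F]:=\E[\one_F(\omega,\xi_1)\mid\T]\quad\text{a.s.}
\end{equation}

The event $\xi_i=\xi_j$ need not be measurable, but there is a substitute. Call a chain \emph{separating} if
\begin{equation}\label{eq:ties}
Q\bigl(t\xi_i=t\xi_j,\ \one_A(\xi_i)\ne\one_A(\xi_j)\bigr)=0\qquad\text{for all }A\in\B\text{ and all }i,j.
\end{equation}

\begin{lemma}\label{lem:separating}
Separating chains exist. A chain remains separating if $\sigma(t)$ is enlarged.
\end{lemma}

\begin{proof}
Enlarging $\sigma(t)$ shrinks the event $\{t\xi_i=t\xi_j\}$, which proves the second claim. Countably many chains have a common enlargement, so some chain minimizes $Q(t\xi_1=t\xi_2)$. Adjoining $A$ to it cannot lower this probability. That is \eqref{eq:ties} for $(i,j)=(1,2)$, and exchangeability gives the rest.
\end{proof}

\subsection{Structure of the limit}

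Let $\gamma$ be the law of $(\omega,\xi_1(\omega))$ on $\T\otimes\B$, so that $\gamma(F\times A)=\E[\one_FY(A)]$ for $F\in\T$. Let $\pi:=Q|_{\T}\otimes G_0$. By the Lebesgue decomposition, there are a $\pi$-null set $N\in\T\otimes\B$ and a $\T\otimes\B$-measurable $h\ge0$ with $\gamma(\,\cdot\setminus N)=h\,\pi$. Fix a separating chain with $N\in\T\otimes\sigma(t)$, and put
\[
p(\omega,v):=\eta_\omega\{tv\},\qquad N_d:=N\cap\{p>0\},\qquad N_c:=N\cap\{p=0\}.
\]
All three are $\T\otimes\sigma(t)$-measurable. Since the $t\xi_j$ are conditionally i.i.d., almost surely they visit every atom of $\eta$, and for each $i$ the \emph{class} $\{j:t\xi_j=t\xi_i\}$ has limiting frequency $p(\omega,\xi_i)$.

\begin{proposition}\label{prop:decomposition}
Suppose the family has a sampling law. With the choices above:
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item $\Gs(A)=\gamma(N_c\cap(\Omega\times A))$ for all $A\in\B$.
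\item $\Gs(V)=\E[\scm(\eta)]$.
\item If $\Gs$ is disintegrable, there is a map $\Phi:\Omega\to\M(V)$, measurable for the completion of $Q$, with $\Phi(A)=Y(A)$ a.s.\ for each $A\in\B$. If $\Gs=0$, no completion is needed.
\end{enumerate}
\end{proposition}

Applied on the canonical copy, part (i) shows that $\Gs$ is additive and bounded by $G_0$ for every family. Hence $\Gs$ is a measure on $V$ even when $V$ carries no sampling law. Part (iii) and \eqref{eq:ciid} prove Corollary \ref{cor:definetti}.

\begin{proof}
\emph{Part (i).} Fix $A$. For a partition $I$, let $U_{I,L}$ be the set of $(\omega,v)$ such that the cell $C\in I$ containing $v$ satisfies $C\subset A$ and $LG_0(C)<Y(C)(\omega)<1/L$. The sum in \eqref{eq:Gs} equals $\gamma(U_{I,L})$.

Summing the inequalities $G_0(C)<Y(C)/L$ shows $\pi(U_{I,L})\le1/L$. If $\xi_1\in C$, then by \eqref{eq:ties} almost surely $\xi_j\in C$ for all $j$ in the class of $1$, so $p(\omega,\xi_1)\le Y(C)$. Thus $p<1/L$ holds $\gamma$-a.e.\ on $U_{I,L}$, and
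\[
\gamma(U_{I,L})\le\sup_{\pi(F)\le1/L}\int_Fh\,d\pi\ +\ \gamma(0<p<1/L)\ +\ \gamma(N_c\cap(\Omega\times A)).
\]
The first two terms do not depend on $I$ and vanish as $L\to\infty$. This proves ``$\le$''.

For the reverse inequality, let $I_r'$ be obtained by splitting the cells of $I_r$ along $A$, and denote its cells by $C_r'(v)$. The likelihood ratio of $\gamma$ to $\pi$ on $\T\otimes\sigma(I_r')$ is $Y(C_r'(v))/G_0(C_r'(v))$. The $\pi$-null set $N$ belongs to the $\sigma$-algebra generated by this filtration. By \eqref{eq:lebesgue}, the ratio tends to infinity $\gamma$-a.e.\ on $N$. Moreover, $Y(C_r'(v))\le Y(C_r(v))\to p=0$ holds $\gamma$-a.e.\ on $N_c$. For fixed $L$, almost every point of $N_c\cap(\Omega\times A)$ therefore lies in $U_{I_r',L}$ for all large $r$. Fatou's lemma gives ``$\ge$''.

\emph{Part (ii).} Write $N=\{(\omega,v):(\omega,tv)\in\tilde N\}$ with $\tilde N\subset\Omega\times S$ measurable for the product of $\T$ and the Borel sets. Almost every section $\tilde N_\omega$ is $g$-null. Almost surely, for all clopen $O$,
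\[
\eta_\omega(O\setminus\tilde N_\omega)=\int_{t^{-1}O}h(\omega,u)\,G_0(du),
\]
because both sides are versions of $Y[(\Omega\times t^{-1}O)\setminus N]$. Hence $\eta_\omega$ is absolutely continuous with respect to $g$ outside $\tilde N_\omega$. So $\scm(\eta_\omega)$ is the $\eta_\omega$-mass of the non-atoms in $\tilde N_\omega$, which is $Y[N_c]$. Its expectation is $\gamma(N_c)=\Gs(V)$.

\emph{Part (iii).} Almost surely $Y(A)=Y_a(A)+Y_d(A)+Y_c(A)$, where
\[
Y_a(A):=Y[(\Omega\times A)\setminus N],\quad Y_d(A):=Y[(\Omega\times A)\cap N_d],\quad Y_c(A):=Y[(\Omega\times A)\cap N_c].
\]
We give a measure-valued version of each term. For the first, take $\Phi_a(A):=\int_Ah(\omega,u)\,G_0(du)$.

For the second, let $J(\omega)$ be the set of indices $i$ that are least in their class and satisfy $(\omega,\xi_i)\in N_d$. Define
\[
\Phi_d:=\sum_{i\in J(\omega)}p(\omega,\xi_i)\,\delta_{\xi_i}.
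\]
This is a measure on $\B$ for each $\omega$, and $\Phi_d(A)$ is measurable. Fix $A$. If $i\in J(\omega)$, every $j$ in the class of $i$ satisfies $(\omega,\xi_j)\in N_d$, and by \eqref{eq:ties} almost surely $\one_A(\xi_j)=\one_A(\xi_i)$. The classes are disjoint and have frequencies $p(\omega,\xi_i)$. Therefore \eqref{eq:slln} gives $Y_d(A)\ge\Phi_d(A)$ a.s., and likewise for $V\setminus A$. Since every atom is visited, both $Y_d(V)$ and $\Phi_d(V)$ equal the total mass of the atoms of $\eta_\omega$ in $\tilde N_\omega$. Both inequalities are thus almost surely equalities.

For the third term, the restriction of $\gamma$ to $N_c$ has second marginal $\Gs$ by (i), and first marginal $\nu=Y_c(V)\,Q|_{\T}$. Let $\kappa_\omega$ disintegrate it, and put $\Phi_c:=Y_c(V)\,\kappa_\omega$. The factor $Y_c(V)$ vanishes $Q$-a.e.\ on each $\nu$-null set. Hence $\Phi_c(A)$ is measurable for the completion of $Q|_{\T}$, and it is a version of $Y_c(A)$. If $\Gs=0$, take $\Phi_c:=0$.

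Finally let $\Phi:=\Phi_a+\Phi_d+\Phi_c$, and replace it by $G_0$ on the null set where $\Phi(V)\ne1$.
\end{proof}

\section{$\sigma$-additivity of the moments}
\label{sec:sampling}

Sec.~\ref{sec:decomposition} started from a sampling law. We now construct one from condition (D). The idea is that each new observation either repeats an earlier one or is drawn from a density, and that such a rule makes sense on any space.

\begin{proposition}\label{prop:predictive}
If {\rm(D)} holds, the family has a sampling law, with predictive kernels of the form
\begin{equation}\label{eq:urn}
k_n(v,A)=\sum_{i=1}^nw_{n,i}(v)\,\one_A(v_i)+\int_Ah_n(v,u)\,G_0(du)
\end{equation}
for measurable functions $w_{n,i}\geq0$ on $V^n$ and $h_n\ge0$ on $V^{n+1}$.
\end{proposition}

For the proof we translate (D) into a statement about measures. Given a chain, let $D_n\subset V^n$ be the set of $v$ for which $tv_1,\dots,tv_n$ are pairwise distinct.

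\begin{lemma}\label{lem:D}
Suppose the family has a sampling law, and fix a separating chain. Then {\rm(D)} holds if and only if $Q_n(\,\cdot\cap D_n)\ll G_0^n$ for all $n$.
\end{lemma}

\begin{proof}
By \eqref{eq:ties}, a product of pairwise distinct cells of any partition lies in $D_n$ up to a $Q_n$-null set. The $\varepsilon$-$\delta$ form of absolute continuity therefore implies (D).

Conversely, assume (D), and let $G_0^n(F)=0$. Let $D_{n,r}$ be the set of tuples whose entries lie in distinct cells of $I_r$, so that $D_{n,r}\uparrow D_n$. Given $\varepsilon$, take $\delta$ from (D), and a finite union $R$ of rectangles with $(Q_n+G_0^n)(R\mathbin{\triangle}F)<\min(\varepsilon,\delta)$. The set $R\cap D_{n,r}$ is a union of products of distinct cells of some partition, and has $G_0^n$-measure less than $\delta$. Hence $Q_n(F\cap D_{n,r})<2\varepsilon$ for all $r$ and $\varepsilon$.
\end{proof}

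\begin{proof}[Proof of Proposition \ref{prop:predictive}]
We first work on the canonical copy $(Z,\ZZ,G)$, where a sampling law $Q$ exists. Fix a separating chain, and let $H$ be the event $t\xi_{n+1}\notin\{t\xi_1,\dots,t\xi_n\}$. We claim that
\begin{equation}\label{eq:new}
Q\bigl(H\cap\{(\xi_1,\dots,\xi_{n+1})\in\cdot\,\}\bigr)\ll Q_n\otimes G.
\end{equation}
Let $F$ be $Q_n\otimes G$-null. The $v\in Z^n$ whose section $F_v$ is not $G$-null form a $Q_n$-null set. After removing them, which does not change $Q_{n+1}(F)$, we may assume that all sections are $G$-null.

Split $H$ into finitely many events $H_a$ according to the map $a$ that sends $i\le n$ to the least index in its class. Apply \eqref{eq:ties} to the countably many sets involved in $F$. Almost surely on $H_a$,
\[
(\xi_1,\dots,\xi_n,\xi_{n+1})\in F\iff(\xi_{a(1)},\dots,\xi_{a(n)},\xi_{n+1})\in F.
\]
If $a$ takes $k$ values, the right side is a condition on $k+1$ of the variables. By Fubini's theorem it defines a $G^{k+1}$-null set. On $H_a$ these $k+1$ variables form a point of $D_{k+1}$. By exchangeability and Lemma \ref{lem:D}, the condition almost surely fails on $H_a$. This proves \eqref{eq:new}.

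Let $h_n$ be the density in \eqref{eq:new}. Let $w_{n,i}(v)$ be the conditional probability, given $(\xi_1,\dots,\xi_n)=v$, that $i$ is the least index in the class of $n+1$. On that event $\one_A(\xi_{n+1})=\one_A(\xi_i)$ a.s. Hence \eqref{eq:urn}, with $G$ in place of $G_0$, is a version of $Q(\xi_{n+1}\in A\mid\xi_1,\dots,\xi_n)$ for each $A\in\ZZ$. On the null set where its total mass is not one, reset $w_{n,i}:=0$ and $h_n:=1$. We obtain predictive kernels $k_n^Z$ on $Z$.

Now define $k_n$ on $V$ by \eqref{eq:urn}, with the functions $w_{n,i}(\iota v)$ and $h_n(\iota v,\iota u)$. Then $k_n(v,\iota^{-1}A)=k_n^Z(\iota v,A)$ for all $v\in V^n$ and $A\in\ZZ$. Theorem \ref{thm:IT} provides a measure on $V^{\NN}$, and by induction $\iota$ maps its $n$-dimensional marginal to $Q_n$. Every measurable rectangle in $V^n$ is the preimage of one in $Z^n$, so this measure is a sampling law.
\end{proof}

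\section{Necessity of the conditions}
\label{sec:necessity}

It remains to construct copies on which existence fails.

\begin{proposition}\label{prop:necessity}
Let $\Pfam$ be a projective family with mean $G_0$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item If $\Gs\ne0$, some copy has a sampling law but no prior.
\item If every copy has a sampling law with predictive kernels, then {\rm(D)} holds.
\item Assume that $[0,1]$ is not a union of fewer than $2^{\aleph_0}$ null sets. If every copy has a sampling law, then {\rm(D)} holds.
\end{enumerate}
\end{proposition}

All copies will be subsets of the canonical copy $(Z,\ZZ,G)$, whose sampling law we denote by $Q$. Given a chain on $Z$, put $q_n:=tQ_n$. If $W\subset S$ is $g$-thick, then
\[
V_W:=t^{-1}W
\]
with the trace measure is a copy, by Lemma \ref{lem:cube}. Suppose that $V_W$, or its completion, has a sampling law $Q'$. Comparing the two sides on rectangles shows
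\begin{equation}\label{eq:trace}
Q_n'(F\cap V_W^n)=Q_n(F)\qquad\text{for all }F\in\ZZ^{\otimes n}.
\end{equation}

We first choose $W$ so small that it cannot carry singular continuous measures. Let $\mathfrak n$ be the least cardinality of a set of reals that is not Lebesgue null. The next lemma is proved in Appendix \ref{sec:appendix}.

\begin{lemma}\label{lem:small}
(i) Every Borel probability measure on a Polish space has a thick set of cardinality at most $\mathfrak n$.
(ii) If a finite measure is defined on all subsets of a set of cardinality at most $\mathfrak n$ and vanishes on singletons, it is zero.
\end{lemma}

\begin{lemma}\label{lem:badcopy}
For every chain on $Z$ there is a $g$-thick set $W$ such that the completion $V'$ of $V_W$ has a sampling law, and $\scm(tx)=0$ for all $x\in\M(V')$.
\end{lemma}

\begin{proof}
Choose a $tQ$-thick subset of $S^{\NN}$ of cardinality at most $\mathfrak n$, and let $W$ consist of all coordinates of its elements. Then $|W|\le\mathfrak n$, the set $W$ is $g$-thick, and $W^{\NN}$ is $tQ$-thick. By Lemma \ref{lem:cube}, $V_W^{\NN}$ is $Q$-thick in $Z^{\NN}$. The trace of $Q$ is therefore a sampling law on $V_W$. Preimages of null sets under the coordinate maps are null, so the completion of this trace measures the product $\sigma$-algebra of $(V')^{\NN}$. It gives a sampling law on $V'$.

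Suppose $\scm(tx)>0$ for some $x\in\M(V')$. Then there is a $g$-null Borel set $B\subset S$ that has positive $tx$-measure and contains no atom of $tx$. For every $F\subset B\cap W$, the set $t^{-1}F$ is measurable in $V'$, by completeness. So $F\mapsto x(t^{-1}F)$ is a non-zero measure on all subsets of $B\cap W$ that vanishes on singletons. This contradicts Lemma \ref{lem:small}(ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:necessity}]
\emph{Part (i).} Take the chain of Proposition \ref{prop:decomposition} on $Z$, and the copy $V'$ of Lemma \ref{lem:badcopy}. Suppose $V'$ had a prior $P'$. Under $P'$, the masses that $tx$ gives to clopen sets would have the same joint law as those of $\eta$. Hence $tx$ would have the law of $\eta$. But $\scm(tx)=0$ for all $x$, whereas $\E[\scm(\eta)]=\Gs(V)>0$.

\emph{A reduction for parts (ii) and (iii).} Call a Borel set $B\subset S^n$ \emph{exceptional} if it is $g^n$-null and consists of tuples with pairwise distinct entries. It suffices to prove that, for every chain on $Z$ and every $n$,
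\begin{equation}\label{eq:exceptional}
q_n(B)=0\qquad\text{for all exceptional }B\subset S^n.
\end{equation}
Indeed, if (D) fails, Lemma \ref{lem:D} gives a separating chain and a $G^n$-null set $F\subset D_n$ with $Q_n(F)>0$. Enlarge the chain so that $F\in\sigma(t)^{\otimes n}$; this only enlarges $D_n$. Then $F=t^{-1}B$ for an exceptional set $B$, and $q_n(B)>0$.

\emph{Part (ii).} Fix a chain and $n$. Since $S$ is compact and metrizable, $t\xi_{n+1}$ has a regular conditional distribution $\rho_v\in\M(S)$ given $(\xi_1,\dots,\xi_n)=v\in Z^n$. Let $V'$ be some $V_W$ or its completion, with sampling law $Q'$ and predictive kernel $k_n$. Then
\begin{equation}\label{eq:rho}
t\,k_n(v,\cdot)=\rho_v\qquad\text{for $Q_n'$-almost all }v\in(V')^n.
\end{equation}
To see this, evaluate both sides on a clopen set $O$ and integrate over $F\cap(V')^n$, where $F\in\ZZ^{\otimes n}$. By \eqref{eq:trace}, both integrals equal $Q_{n+1}(F\times t^{-1}O)$. Every measurable subset of $(V')^n$ differs from such a trace by a null set, and there are only countably many $O$.

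Apply \eqref{eq:rho} first to the copy of Lemma \ref{lem:badcopy}. Since $\scm$ is Borel, \eqref{eq:trace} shows that $\scm(\rho_v)=0$ for $Q_n$-almost all $v\in Z^n$.

Next we locate the atoms of $\rho_v$. Let $\Lambda$ be the set of atoms of $g$. By Bernstein's construction, $S$ is a disjoint union $S_1\cup S_2$ of two sets that each meet every uncountable compact subset. For clopen $O$, both sets $W_l:=O\cup\Lambda\cup S_l$ are $g$-thick. The image under $t$ of a measure on $V_{W_l}$ has all its atoms in $W_l$. By \eqref{eq:rho} and \eqref{eq:trace}, there is a $Q_n$-null set in $Z^n$ outside which, for $v\in V_{W_l}^n$, all atoms of $\rho_v$ lie in $W_l$. So for almost all $v$ with $tv\in O^n$, they lie in $W_1\cap W_2=O\cup\Lambda$. Now intersect over the countably many clopen sets that contain $tv_1,\dots,tv_n$. For almost all $v$, the atoms of $\rho_v$ lie in $\{tv_1,\dots,tv_n\}\cup\Lambda$. Together with $\scm(\rho_v)=0$, this means
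\begin{equation}\label{eq:dominated}
\rho_v\ll g+\delta_{tv_1}+\dots+\delta_{tv_n}\qquad\text{for $Q_n$-almost all }v.
\end{equation}

We deduce \eqref{eq:exceptional} by induction. It holds for $n=1$, as $q_1=g$. Let $B\subset S^{n+1}$ be exceptional. The set of $s\in S^n$ with $g(B_s)>0$ is exceptional by Fubini's theorem, and hence $q_n$-null. The section $B_s$ contains none of $s_1,\dots,s_n$. By \eqref{eq:dominated}, $q_{n+1}(B)=\int\rho_v(B_{tv})\,Q_n(dv)=0$.

\emph{Part (iii).} Let $B\subset S^n$ be exceptional. Call $W\subset S$ \emph{free} if, for every $J\subset\{1,\dots,n\}$ and every injective $w:J\to W$, the section of $B$ obtained by fixing the coordinates in $J$ at $w$ is $g^{n-|J|}$-null. For $|J|=n$ this is to mean $w\notin B$. The empty set is free, and so are increasing unions of free sets.

Let $W$ be free with $|W|<2^{\aleph_0}$, and let $K\subset S$ be closed with $g(K)>0$. For $J,w$ as above and $i\notin J$, consider the points $u$ such that fixing in addition the $i$th coordinate at $u$ leaves a non-null section. By Fubini's theorem they form a $g$-null set. There are fewer than $2^{\aleph_0}$ of these sets. They do not cover $K$: Otherwise their preimages under a Borel map $[0,1]\to K$ taking Lebesgue measure to $g(\,\cdot\mid K)$ would cover $[0,1]$. If $u\in K$ avoids them all, $W\cup\{u\}$ is free, because an injective map uses $u$ at most once.

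There are at most $2^{\aleph_0}$ such sets $K$. Adding one point for each by transfinite recursion, we obtain a free set $W$ that is $g$-thick. Tuples in $B$ have distinct entries, so $W^n\cap B=\emptyset$. By hypothesis $V_W$ has a sampling law, and \eqref{eq:trace} gives $q_n(B)=Q_n'(\emptyset)=0$.
\end{proof}

The two theorems follow by combining the three propositions.

\begin{proof}[Proof of Theorem \ref{thm:main}]
A prior always yields a sampling law. Conversely, let $Q$ be a sampling law and let $\Gs$ be disintegrable. With $\Phi$ from Proposition \ref{prop:decomposition}(iii), the vector $\phi_I\Phi$ equals $(Y(C))_{C\in I}$ a.s., and so has law $P_I$. Hence $P:=\Phi Q$ is a prior, which proves (a). Part (b) follows from Theorem \ref{thm:MRN} and Proposition \ref{prop:predictive}.

In the situation of (c), Proposition \ref{prop:predictive} and Theorem \ref{thm:IT} provide $Q$ and the conditional laws $K_n$. The map $\Phi$ is measurable without completion, so $\Pi_n(v,\cdot):=\Phi K_n(v,\cdot)$ is a probability kernel. It is a conditional law of $\Phi$ given $\xi_1,\dots,\xi_n$. By \eqref{eq:ciid}, the joint law of $\Phi$ and $(\xi_1,\dots,\xi_n)$ is $P(dx)\,x^n(dv)$. This proves \eqref{eq:posterior}.
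\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Condition (1) transfers to copies, so it implies (2) by Theorem \ref{thm:main}(c). Clearly (2) implies (3). The assertion about $\Gs\ne0$ is Proposition \ref{prop:necessity}(i), and it shows that (3) implies $\Gs=0$.

If a prior admits posteriors, then $k_n(v,A):=\int x(A)\,\Pi_n(v,dx)$ defines predictive kernels, by \eqref{eq:posterior}. So (2) implies (D) by Proposition \ref{prop:necessity}(ii), and hence implies (1). Under the covering hypothesis, (3) implies (D) by Proposition \ref{prop:necessity}(iii), and hence implies (1).
\end{proof}

\appendix
\section{Small sets of full outer measure}
\label{sec:appendix}

We prove Lemma \ref{lem:small} here, so that the reader can see that it needs no axiom beyond ZFC. Part (i) is standard, and the Fubini argument in part (ii) follows an idea of Grzegorek \cite{Grzegorek}. Let $\lambda$ be Lebesgue measure, and let $\{w_\alpha:\alpha<\mathfrak n\}\subset[0,1)$ be non-null.

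\emph{Part (i).} Take the union of all rational translates of this set modulo one. Its measurable hull is non-null and, up to null sets, invariant under rational rotations, so it has measure one. The union is thus thick and has cardinality $\mathfrak n$. Any Borel probability measure on a Polish space is the image of $\lambda$ under a Borel map on $[0,1)$, and the image of a thick set is thick.

\emph{Part (ii).} Suppose $\nu$ is a probability measure on all subsets of a set $M$ and vanishes on singletons. First let $|M|<\mathfrak n$, and identify $M$ with a subset of $[0,1]$. The distribution function $f(s):=\nu(M\cap[0,s])$ is continuous, so it maps $\nu$ to $\lambda$ on the Borel sets. Then $f(M)$ is non-null and has cardinality less than $\mathfrak n$, which is impossible.

Now let $M=\mathfrak n$. By the first case, $\nu$ vanishes on every proper initial segment. For $\alpha<\mathfrak n$ and $l\in\NN$, choose an open set $O_{\alpha,l}\supset\{w_\beta:\beta\le\alpha\}$ with $\lambda(O_{\alpha,l})<1/l$. With $U$ ranging over open intervals with rational endpoints, the set
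\[
F:=\bigcap_l\{(\alpha,s):s\in O_{\alpha,l}\}=\bigcap_l\bigcup_U\ \{\alpha:U\subset O_{\alpha,l}\}\times U
\]
is product measurable. Its section at each $\alpha$ is $\lambda$-null, so $(\nu\otimes\lambda)(F)=0$. Its section at $s=w_\beta$ contains all $\alpha\ge\beta$, and so has $\nu$-measure one. The points $w_\beta$ form a non-null set, which contradicts Fubini's theorem.\qed

\end{document}
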